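# Quartic quantum speedups for community detection on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super-quadratic speedups in running time for community detection have so far required hypergraphs whose communities are invisible to pairwise marginals, and this property was conjectured to characterize them. We obtain a quartic speedup for the ordinary stochastic block model on dense graphs. Take $n$ vertices and $k$ communities, with $k$ anywhere between a large constant and a small multiple of $\sqrt n$, and let the signal lie a distance $\eta$ below the Kesten–Stigum threshold. For $\eta=k^{-o(1)}$, we give a classical algorithm that finds a community in time $k^{(4+o(1))\ell}\,\mathrm{poly}(n)$, where $\ell$ is of order $\eta^3 n\log k/k^2$. This improves the exponent of seed enumeration by a factor of order $\eta^3$. We then give a quantum algorithm for the same task that runs in time $k^{(1+o(1))\ell}\,\mathrm{poly}(n)$. Both algorithms use a Kikuchi Hamiltonian whose particles are concentrated at the spectral edge of the adjacency matrix. The quantum algorithm starts from a guiding state whose amplitudes are signed counts of spanning trees.

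## 1 Introduction

Planted inference is one of the few known sources of quantum speedups that exceed the quadratic gain of amplitude amplification. Quantized versions of the Kikuchi method [WAM19, Has20] give quartic speedups for Tensor PCA [Has20] and for planted noisy XOR [SOKB25, SH26]. Schmidhuber and Zlokapa [SZ25] carried this method over to community detection.

Their model is a hypergraph block model designed so that pairs of vertices reveal nothing about the communities. In the terminology of [Kun24], its *marginal order* is at least three. They conjectured that marginal order characterizes the existence of such speedups. The reasoning is that the Kikuchi method needs a smooth tradeoff between signal-to-noise ratio (SNR) and running time, whereas models of marginal order two have a sharp threshold.

The conjecture would exclude the most widely used model of the subject, the stochastic block model (SBM) on graphs. Its computational behavior is organized by the Kesten–Stigum (KS) threshold [DKMZ11].

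- *Above the threshold*, communities can be found in polynomial time [AS18].
- *Below the threshold*, recovery remains information-theoretically possible when there are enough communities [AS18, BMNN16]. It is believed to be hard for $k\ll\sqrt n$, and low-degree lower bounds support this belief [CMSW25].

We show that the hard phase contains a smooth tradeoff just below the threshold, and that this tradeoff supports a quartic speedup.

> *Near the Kesten–Stigum threshold, an ordinary graph behaves like a tensor. Marginal order three is not necessary for a super-quadratic quantum speedup.*

Our results are as follows. Let $\eta$ bound the distance to the threshold.

- **A Kikuchi algorithm below the KS threshold.** A classical algorithm finds a community in time $\exp(O(\eta^3 n\log^2k/k^2))\,\mathrm{poly}(n)$. This holds for $\eta$ down to a small inverse power of $k$.
- **Quartic quantum speedup.** A quantum algorithm solves the same problem with an exponent that is smaller by a factor approaching four. The level of the hierarchy may be as large as a constant fraction of $n$, so the result covers fixed $k$.
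- **Recovery of the partition.** If $k\ge\log^2n$, the classical algorithm recovers all but $k^{3/4}$ of the communities exactly. So does the quantum algorithm if also $k\le n^{0.3}$.

The natural earlier approach below the threshold is to guess $O(n\log k/k^2)$ vertices of one community and let them vote. This is the analogue of the subexponential algorithms for sparse PCA [DKWB24]. It takes time $\exp(O(n\log^2k/k^2))$, and amplitude amplification speeds it up only quadratically. We know of no published algorithm whose exponent decreases with the distance to the threshold. Polynomial-time algorithms below the threshold are known once $k\gg\sqrt n$ [CMSW25, CGV25], which is outside our range.

We borrow the bosonic formulation, and the combination of a guiding state with amplitude amplification, from [Has20, SOKB25]. Building the Hamiltonian and the guiding state from independent samples follows [SOKB25, SZ25]. Searching within a top eigenspace goes back to subspace enumeration [ABS15]. Our variance penalty plays the role of the degree normalization in [HKM23, SH26]. The use of extra noise to obtain anticoncentration appears in [Has20, GHOS26]. The new ingredients are the Hamiltonian at the spectral edge and the spanning-tree guiding state.

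**Remark 1.1 (Meaning of the speedup).** As in [Has20, SOKB25, SZ25, SH26], the speedup is relative to the best classical algorithm we know, which here is our own, run at the same level $\ell$. We prove no classical lower bound, and we do not optimize the constant in $\ell$. For sparse XOR instances, birthday arguments can reduce the quantum advantage [GHOS26]. They rely on a sparse Kikuchi graph, and we know of no analogue for our dense Hamiltonian.

## 2 Technical summary

**Definition 2.1 (Stochastic block model).** Fix $\theta\in(0,1)$ and let $n=kK$. In $\mathrm{SBM}(n,k,\theta,\lambda)$, the vertex set $[n]$ is partitioned uniformly at random into communities $V_1,\dots,V_k$ of size $K$. Write $u\sim v$ if $u$ and $v$ lie in the same community. Each pair $\{u,v\}$ is an edge independently, with probability $\theta+\epsilon$ if $u\sim v$ and probability $\theta$ otherwise, where
$$\epsilon=\lambda k\sqrt{\theta(1-\theta)/n}.$$

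The KS threshold is at $\lambda=1$, and the model has marginal order two. For large $k$, triangle counts already distinguish it from an Erdős–Rényi graph with small error. The hard task is to locate a community.

**Problem 2.2 (Finding a community).** Given the graph and the parameters of the model, output a set $\hat V$ of $K$ vertices such that $|\hat V\cap V_a|\ge(1-k^{-1/4})K$ for some $a$.

Throughout, $C_0$ is a large constant and $\gamma>0$ is a small constant, both depending only on $\theta$. We assume
$$k\le\gamma\sqrt n,\qquad k^{-\gamma}\le\eta\le\gamma,\qquad 1-\eta\le\lambda\le1, \tag{1}$$
and we set
$$\ell=\left\lceil C_0\,\frac{\eta^3n\log k}{k^2}\right\rceil. \tag{2}$$

**Theorem 2.3 (Classical upper bound, informal).** For $\eta=k^{-o(1)}$, Problem 2.2 can be solved classically in time $k^{(4+o(1))\ell}\,\mathrm{poly}(n)$.

**Theorem 2.4 (Quantum upper bound, informal).** For $\eta=k^{-o(1)}$, Problem 2.2 can be solved in quantum time $k^{(1+o(1))\ell}\,\mathrm{poly}(n)$, using $\mathrm{poly}(\ell,\log n)$ qubits.

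The formal statements are Theorems 3.4 and 4.3.

The following heuristic explains (2); the proofs do not use it. Scale the centered adjacency matrix so that its spectrum ends at $2$. Below the threshold there is no informative outlier. However, the $m\approx\eta^3n$ eigenvectors within $\eta^2$ of the edge carry a fraction $\eta$ of each community indicator, far more than their share $\eta^3$.

Restrict the cubic form $y\mapsto\sum_vy_v^3$ to the span of these eigenvectors. Community indicators are skewed, so each one appears as a spike, of strength $\sqrt{mk}$ relative to the noise entries. This resembles order-three Tensor PCA in dimension $m$, for which the required Kikuchi level is $m^3/(\sqrt{mk})^4=\eta^3n/k^2$. The spectral embedding thus performs the whitening that [SZ25] builds into its model.

### 2.1 Organization of the paper

Section 3 defines the Hamiltonian and the classical algorithm, and Section 4 describes the quantum algorithm. Appendix A proves the classical results from a list of random matrix estimates, which Appendix B establishes. Appendix C proves the quantum results.

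## 3 The Kikuchi method for the stochastic block model

### 3.1 Sample splitting and the edge filter

So close to the threshold, we can give up only an $O(\eta)$ fraction of the SNR. Lemma A.1 turns the input into two graphs $\mathbf G_0,\mathbf G_1$ that are independent given the partition. They are block models with biases $(1-\eta)\epsilon$ and $\eta\epsilon/2$ in place of $\epsilon$. We reserve $\mathbf G_1$ for the guiding state.

Let $\Omega$ contain each pair of vertices independently with probability $\eta$. Write $g_{ij}$ for the edge indicators of $\mathbf G_0$. Define symmetric matrices with zero diagonal by
$$Y_{ij}=\frac{1_{ij\notin\Omega}\,(g_{ij}-\theta)}{\sqrt{(1-\eta)\,n\theta(1-\theta)}},\qquad A_{ij}=\frac{1_{ij\in\Omega}\,(g_{ij}-\theta)}{\sqrt{n\theta(1-\theta)}}.$$

**Definition 3.1 (Edge filter).** Let $\Gamma=\eta^4\big((Y-2)^2+\eta^4\big)^{-1}$.

This matrix satisfies $0\preceq\Gamma\preceq I$. It is a smooth version of the projector onto the eigenvalues of $Y$ within $\eta^2$ of $2$.

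### 3.2 Kikuchi method

We use two registers of $\ell$ bosons, each boson having state space $\mathbb C^n$. The Hilbert space is $\mathcal H=\mathrm{Sym}^\ell(\mathbb C^n)\otimes\mathrm{Sym}^\ell(\mathbb C^n)$. By (2), its dimension $\mathcal N$ satisfies
$$\left(\frac{k^2}{2C_0\log k}\right)^{2\ell}\le\mathcal N=\binom{n+\ell-1}{\ell}^2\le\left(\frac{k^2}{\eta^3}\right)^{2\ell}. \tag{3}$$
On one register, define
$$N_v=\frac1\ell\sum_{j=1}^\ell\big(\Gamma^{1/2}e_ve_v^\top\Gamma^{1/2}\big)^{(j)},\qquad D_i=\sum_v\Gamma_{iv}N_v,\qquad \mathcal C=\sum_vN_v^2,$$
where the superscript indicates the boson acted on. The operator $N_v$ is a filtered occupation of the vertex $v$. We have $N_v\succeq0$ and $\sum_vN_v\preceq I$.

**Definition 3.2 (Edge Kikuchi Hamiltonian).** With sums over ordered pairs, let
$$\mathcal K=\sum_{i,j}A_{ij}\,D_i\otimes D_j,\qquad \mathcal V=\frac1{n\theta(1-\theta)}\sum_{i,j:\ ij\in\Omega}D_i^2\otimes D_j^2.$$
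Set $\tau=c_0\eta^5/K$ and $t=2\log\mathcal N/\tau$. The Hamiltonian is
$$H=\mathcal K-t\,\mathcal V-C_2\eta^4\sum_vN_v\otimes N_v-\frac{\tau\ell^2}{4}\,\mathcal C\otimes\mathcal C. \tag{4}$$
The constants $c_0,C_2$ are fixed in Appendix A.

The operator $\mathcal K$ is a bosonic Kikuchi matrix of an order-four tensor computed from the graph. It is linear in the held-out edges, and $\mathcal V$ bounds its variance. The three penalties suppress localized states that could otherwise fit the noise. Each term of $H$ acts on at most four bosons, and $\|H\|/\tau\le\mathrm{poly}(n)$.

The *pair marginal* of a state $\rho$ on $\mathcal H$ is $\pi(u,v)=\mathrm{tr}(\rho\,N_u\otimes N_v)$.

---

**Edge Kikuchi method**

**Input:** A graph drawn from $\mathrm{SBM}(n,k,\theta,\lambda)$.

**Preprocessing:** Split the graph and compute $\Gamma$ and the terms of $H$.

**Classical algorithm:** Use the power method to find a state of energy at least $3\tau$. Compute its pair marginal.

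**Output:** The set produced by the rounding procedure of Appendix A.4.

---

Let $x_a=1_{V_a}/\sqrt K$. The *certificate* of community $a$ is $\Psi_a=\psi_a^{\otimes2\ell}$, where $\psi_a$ is the unit vector proportional to $\Gamma^{1/2}x_a$.

**Theorem 3.3 (Kikuchi theorem).** Under (1) and (2), the following hold with probability at least $1-2k^{-2}$.

1. For all but $k^{3/4}$ indices $a$, we have $\langle\Psi_a|H|\Psi_a\rangle\ge6\tau$.
2. Every state $\rho$ on $\mathcal H$ with $\mathrm{tr}(\rho H)\ge3\tau$ satisfies $\sum_{u\sim v}\pi(u,v)\ge c_1\eta^2$, for a constant $c_1>0$.
3. Given the pair marginal of any such state to entrywise accuracy $n^{-10}$, the rounding procedure solves Problem 2.2 in polynomial time.

**Theorem 3.4.** Under (1) and (2), the edge Kikuchi method solves Problem 2.2 with probability at least $1-1/k$, in time
$$\mathcal N\cdot\mathrm{poly}(n)\le(k^4/\eta^6)^\ell\,\mathrm{poly}(n).$$

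**Remark 3.5 (Polynomial time below the threshold).** Suppose $n^{1/2-\gamma/2}\le k\le\gamma\sqrt n$ and $n$ is large. The choice $\eta=(k^2/(n\log n))^{1/3}$ is allowed and gives $\ell=O(1)$. Hence a community can be found in polynomial time at $\lambda=1-(k^2/(n\log n))^{1/3}$.

**Remark 3.6 (Comparison with seeds).** Seed enumeration might be improved by running belief propagation from the guessed vertices. A heuristic state-evolution calculation suggests that this needs order $\eta^2n/k^2$ seeds. Even that exponent exceeds ours once $\eta\ll1/\log k$.

## 4 Quantum algorithm for the stochastic block model

### 4.1 Quantum algorithm

We need an efficiently preparable state with amplitude about $\mathcal N^{-1/4}$ on the high-energy space of $H$. The uniform superposition over $[n]^{2\ell}$ has amplitude $k^{-\ell}$ on $x_a^{\otimes 2\ell}$, which is the right size. But after projecting onto the high-energy space, this component might cancel against tuples that mix several communities. A tensor power of a small guiding state has the same problem.

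We remove the mixed tuples in expectation by weighting each tuple with a sum over spanning trees. Every tree on a mixed set contains an edge between two communities, and such an edge has mean zero after centering.

A *resampling* of $\mathbf G_1$ replaces each edge indicator, independently with probability $1/2$, by a fresh $\mathrm{Bern}(\theta)$ bit. Let $Z_{uv}$ be the resulting indicator minus $\theta$, with $Z_{vv}=0$. Its mean is $\mu=\eta\epsilon/4$ for distinct $u\sim v$, and zero otherwise.

**Definition 4.1 (Guiding vector).** Fix a root $r\in[n]$. For $\mathbf v\in[n]^{2\ell}$, let $S=\{r,v_1,\dots,v_{2\ell}\}$ and $s=|S|-1$. Define
$$h(\mathbf v)=\frac1{(s+1)^{s-1}\mu^s}\sum_{T}\prod_{e\in T}Z_e,$$
where $T$ ranges over the spanning trees of the complete graph on $S$. With $h_{\max}=(C_3/\eta^5)^\ell$ for a large constant $C_3$, the unnormalized guiding vector is
$$|\Phi_{r,Z}\rangle=(\Gamma^{1/2})^{\otimes2\ell}\;n^{-\ell}\sum_{\mathbf v}\frac{h(\mathbf v)}{h_{\max}}\,|\mathbf v\rangle\ \in\mathcal H.$$

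By the matrix-tree theorem, the sum over trees is a determinant of size at most $2\ell$, so $h$ is easy to compute in superposition.

---

**Quantized edge Kikuchi method**

**Input and preprocessing:** As for the classical algorithm.

**Quantum algorithm:** For each root $r$, and for each of $n\,e^{O(\ell)}$ independent resamplings $Z$:

- Prepare $|\Phi_{r,Z}\rangle$ and filter out the energies below $3.5\tau$.
- Apply amplitude amplification to the success of these two steps.
- Estimate the pair marginal from $\mathrm{poly}(n)$ copies of the result, and round it.

**Output:** The set of highest score among all those produced.

---

**Lemma 4.2 (Guiding state overlap, informal).** For most roots $r$, a resampling $Z$ has probability $e^{-O(\ell)}$ of giving $\Phi_{r,Z}$ an amplitude of at least $(c\eta^6/k)^\ell/\mathrm{poly}(n)$ on the energies above $4\tau$.

The formal version is Lemma C.4. It gives our main result.

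**Theorem 4.3.** Under (1) and (2), the quantized edge Kikuchi method solves Problem 2.2 with probability at least $1-1/k$. It uses
$$(k/\eta^7)^\ell\,\mathrm{poly}(n)$$
gates, $\mathrm{poly}(\ell,\log n)$ qubits and $\mathrm{poly}(n)$ classical space.

**Corollary 4.4 (Recovering the partition).** Suppose also that $k\ge\log^2n$. With probability at least $1-1/k$, all but $k^{3/4}$ of the communities can be recovered exactly within the time bound of Theorem 3.4. If $\ell\ge k$, which holds whenever $k\le n^{0.3}$, the same is possible within the quantum bounds of Theorem 4.3.

**Remark 4.5 (Degree of the speedup).** Write $\eta=k^{-\nu}$, so that $\nu\le\gamma$. By (3), the ratio of the classical to the quantum exponent is at least $(4-o(1))/(1+7\nu)$, where $o(1)$ refers to $k\to\infty$ and factors of $\mathrm{poly}(n)$ are ignored. For small $\gamma$, this ratio exceeds $3.9$ throughout (1), including for fixed large $k$. It tends to $4$ when $\eta=k^{-o(1)}$. For example, at $k=n^{1/2-o(1)}$ and $\eta=n^{-o(1)}$, the costs are $n^{(2+o(1))\ell}$ and $n^{(1/2+o(1))\ell}$, times $\mathrm{poly}(n)$.

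### 4.2 Quantum space advantage

The power method stores vectors of length $\mathcal N$. The quantum algorithm stores $2\ell$ vertex labels and the workspace for one determinant, together with a classical description of the circuit components. The saving is superpolynomial whenever $\ell\log k=\omega(\log n)$.

## 5 Conclusion

A quartic speedup of Kikuchi type does not need higher-order data. In the graph SBM, the skewness of community indicators supplies the higher-order structure, and the spectral edge makes it usable. Several questions remain.

- *Lower bounds.* Is the exponent $\eta^3n/k^2$ optimal, up to logarithms, for a natural class of classical algorithms?
- *The full critical window.* We expect the tradeoff to continue down to $\eta\approx(k^2/n)^{1/3}$ for all large $k$. Our estimates stop at $\eta=k^{-\gamma}$.
- *Other models.* The proofs use constant edge density and equal community sizes. Sparse graphs, planted dense subgraphs and sparse PCA are natural next cases.
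- *Quantum recovery for very large $k$.* The condition $\ell\ge k$ in Corollary 4.4 comes from a union bound and may be unnecessary.

## A Correctness and efficiency of the classical algorithm

### A.1 Preliminaries

We condition on the partition throughout. We write $|y|$ for the Euclidean norm, $\circ$ for the entrywise product, $J$ for the all-ones matrix, and $M[T]$ for the principal submatrix of $M$ on $T$.

The letters $c,C$ denote positive constants that depend only on $\theta$. The named constants are chosen in the order $C_1,C_2,c_0,C_0,C_3,\gamma$. Condition (1) gives $K\ge\sqrt n\ge k\ge\gamma^{-1/\gamma}$ and $\eta\ge k^{-\gamma}$. So for small $\gamma$, each fixed negative power of $k$, $K$ or $n$ below is negligible compared with each fixed power of $\eta/\log k$. We use this without comment. In particular, $\ell\le\eta^5K$. All proofs need only $1-2\eta\le\lambda\le1$, which leaves room for one more splitting step in Corollary 4.4.

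The splitting is an unbalanced version of graph cloning [BBH19].

**Lemma A.1 (Cloning).** Let $0<\epsilon\le\min(\theta,1-\theta)$. There is a randomized map from one bit to two bits that sends $\mathrm{Bern}(\theta)$ to $Q=\mathrm{Bern}(\theta)^{\otimes2}$, and sends $\mathrm{Bern}(\theta+\epsilon)$ to $Q'=\mathrm{Bern}(\theta+(1-\eta)\epsilon)\otimes\mathrm{Bern}(\theta+\eta\epsilon/2)$.

*Proof.* On input $b$, sample from $Q+(b-\theta)(Q'-Q)/\epsilon$. This has the required averages. It is nonnegative provided $1-\epsilon/(1-\theta)\le Q'/Q\le1+\epsilon/\theta$. These bounds follow from
$$(1-(1-\eta)s)(1-\eta s/2)\ge1-s,\qquad(1+(1-\eta)s)(1+\eta s/2)\le1+s$$
for $s\in[0,1]$. ∎

Let $X=[x_1,\dots,x_k]$ and $P=XX^\top$. Put $\lambda_0=(1-\eta)^{3/2}\lambda$ and $\lambda_1=(1-\eta)\lambda$, both of which lie in $[1-4\eta,1]$. Then
$$\mathbb EY=\lambda_0(P-I/K),\qquad B:=\mathbb E[A\mid Y,\Omega],\qquad B_{ij}=\frac{\lambda_1}K\,1_{ij\in\Omega}\,1_{i\sim j}.$$
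Given $(Y,\Omega)$, the entries $A_{ij}$ with $i<j$ are independent. Define
$$b_a=x_a^\top\Gamma x_a,\qquad y_a=\Gamma^{1/2}\psi_a=\frac{\Gamma x_a}{\sqrt{b_a}},\qquad w_a=y_a\circ y_a,\qquad m_a=\Gamma w_a,\qquad M=\Gamma B\Gamma.$$
Note that $|y_a|\le1$.

**Proposition A.2 (Typical instances).** With probability at least $1-k^{-2}$, all of the following hold.

- **(E1)** $\Gamma_{vv}\le C\eta^3$ for all $v$, and $|\Gamma_{uv}|\le n^{-0.45}$ for all $u\ne v$.
- **(E2)** $\|\Gamma[U]\|\le C\eta^3+C\eta|U|/K$ for every subset $U$ of a community.
- **(E3)** For every $a$, we have $w_a=\kappa_aK^{-1/2}(x_a+q_a)$ with $|q_a|\le k^{-0.4}$. Both $\kappa_a$ and $b_a$ lie in $[c\eta,C\eta]$.
- **(E4)** All but $k^{3/4}$ indices $a$ satisfy $y_a^\top(\Gamma\circ\Gamma)y_a\le C\eta^6$. We call these indices *good*.
- **(E5)** $\|B-\eta\lambda_1P\|\le CK^{-1/2}$ and $\|1_\Omega-\eta J\|\le C\sqrt n$. Also, $|m_a^\top(A-B)m_a|\le n^{-0.4}|m_a|^2$ for every $a$.
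- **(E6)** $M_{vv}\le C_2\eta^4$ for all $v$. There is a matrix $\Xi$ with $\|\Xi\|_F\le k^{-2}$ such that, for $u\ne v$,
$$M_{uv}\le\frac{C_1\eta^3\,1_{u\sim v}+k^{-1/4}}{K}+\Xi_{uv}.$$
- **(E7)** $\|(Y-\lambda_0P)[T]\|\le\zeta:=k^{-0.4}$ for every set $T$ with $|T|\le2K/\eta^3$.

The proof is in Appendix B. We assume (E1)–(E7) for the rest of this appendix.

### A.2 Energy of the certificate

**Lemma A.3.** If $a$ is good, then $\langle\Psi_a|H|\Psi_a\rangle\ge6\tau$.

*Proof.* Drop the index $a$, and write $\langle\cdot\rangle$ for expectations in $\Psi$. We have $\langle N_v\rangle=w_v$ and $\langle D_i\rangle=m_i$. By (E3),
$$\sum_vw_v\le1,\qquad |m|^2\le|w|^2\le\frac{C\eta^2}K,\qquad x^\top m\ge\frac{\kappa(b-k^{-0.4})}{\sqrt K}\ge\frac{c\eta^2}{\sqrt K}.$$

*The signal.* By (E5),
$$\langle\mathcal K\rangle=m^\top Am\ge\eta\lambda_1(x^\top m)^2-(CK^{-1/2}+n^{-0.4})|m|^2\ge c\eta^5/K.$$
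We choose $c_0$ so that this is at least $9\tau$. It remains to bound each of the three penalties by $\tau$.

*The variance penalty.* The operator $D_i$ is the average over the bosons of $T_i=\Gamma^{1/2}\mathrm{diag}(\Gamma e_i)\Gamma^{1/2}$. Hence $\langle D_i^2\rangle\le d_i/\ell+m_i^2$, where
$$d_i=|T_i\psi|^2=\sum_{u,v}\Gamma_{iu}\Gamma_{iv}\Gamma_{uv}\,y_uy_v.$$
Since $\Gamma^2\preceq\Gamma$, the Schur product theorem and (E4) give
$$\sum_id_i=y^\top(\Gamma^2\circ\Gamma)y\le C\eta^6.$$
By $\Gamma\preceq I$ and (E1), we have $d_i\le\sum_v\Gamma_{iv}^2w_v\le C\eta^6w_i+n^{-0.9}$. Since $K\ge\sqrt n$, it follows that
$$\sqrt n\,|d|^2\le C\eta^{14}+2n^{-0.3}\le C\eta^{13}.$$
Moreover $|m|^2\le C\eta^7/\ell$, because $\ell\le\eta^5K$. The bound on $1_\Omega$ in (E5) now gives
$$\langle\mathcal V\rangle\le\frac Cn\left[\frac{\eta(\sum_id_i)^2+\sqrt n\,|d|^2}{\ell^2}+\frac{|m|^2\sum_id_i}\ell+|m|^4\right]\le\frac{C\eta^{13}}{n\ell^2}.$$
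By (3), $\log\mathcal N\le5\ell\log k$. Therefore
$$\frac{t\langle\mathcal V\rangle}{\tau}=\frac{2\log\mathcal N}{\tau^2}\langle\mathcal V\rangle\le\frac{C\eta^3K^2\log k}{n\ell}\le\frac C{C_0}.$$
The constant $C$ here does not depend on $C_0$, so we choose $C_0\ge C$. This step determines the level (2).

*The other penalties.* We have $C_2\eta^4\sum_v\langle N_v\otimes N_v\rangle=C_2\eta^4|w|^2\le C\eta^6/K\le\tau$. Finally,
$$\langle\mathcal C\rangle\le\sum_v\left(\frac{\Gamma_{vv}w_v}\ell+w_v^2\right)\le\frac2\ell,$$
so the last penalty is also at most $\tau$. ∎

### A.3 Structure of high-energy states

Let $\bar{\mathcal K}=\mathbb E[\mathcal K\mid Y,\Omega]=\sum_{u,v}M_{uv}\,N_u\otimes N_v$.

**Lemma A.4.** With probability at least $1-1/\mathcal N$, we have $\mathcal K-t\mathcal V\preceq\bar{\mathcal K}+\tau I$ on $\mathcal H$.

*Proof.* We use a consequence of Lieb's theorem, obtained by iterating [Tro12, Corollary 3.3]. For a fixed Hermitian $H_0$ and independent random Hermitian $X_e$,
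$$\mathbb E\,\mathrm{tr}\exp\Big(H_0+\sum_eX_e\Big)\le\mathrm{tr}\exp\Big(H_0+\sum_e\log\mathbb Ee^{X_e}\Big).$$
Condition on $(Y,\Omega)$. For $e=\{i,j\}\in\Omega$, put $L_e=D_i\otimes D_j+D_j\otimes D_i$ and $X_e=t(A_{ij}-B_{ij})L_e$. Hoeffding's lemma, applied in an eigenbasis of $L_e$, gives
$$\log\mathbb Ee^{X_e}\preceq\frac{t^2L_e^2}{8n\theta(1-\theta)}\preceq\frac{t^2(D_i^2\otimes D_j^2+D_j^2\otimes D_i^2)}{4n\theta(1-\theta)}.$$
These bounds sum to at most $t^2\mathcal V$. Taking $H_0=-t^2\mathcal V$ yields $\mathbb E\,\mathrm{tr}\exp(t(\mathcal K-\bar{\mathcal K}-t\mathcal V))\le\mathcal N$. By Markov's inequality, the claim fails with probability at most $\mathcal Ne^{-t\tau}=1/\mathcal N$. ∎

**Lemma A.5.** On the event of Lemma A.4, every state $\rho$ on $\mathcal H$ satisfies
$$\mathrm{tr}(\rho H)\le2\tau+\frac{C_1\eta^3}K\sum_{u\sim v}\pi(u,v).$$

*Proof.* The entries of $\pi$ are nonnegative and sum to at most one. By (E6),
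$$\mathrm{tr}(\rho\bar{\mathcal K})\le C_2\eta^4\sum_v\pi(v,v)+\frac{C_1\eta^3}K\sum_{u\sim v}\pi(u,v)+\frac{k^{-1/4}}K+k^{-2}\|\pi\|_F.$$
The first term cancels against the second penalty in (4). The third term is at most $\tau/2$. For the fourth term, Cauchy–Schwarz gives $\|\pi\|_F^2\le\mathrm{tr}(\rho\,\mathcal C\otimes\mathcal C)$, and so
$$k^{-2}\|\pi\|_F\le\frac{\tau\ell^2}4\,\mathrm{tr}(\rho\,\mathcal C\otimes\mathcal C)+\frac{k^{-4}}{\tau\ell^2}.$$
The first summand cancels against the third penalty. The second is at most $\tau/2$, since $\tau\ell\ge c_0\eta^8/k$. Adding the $\tau$ from Lemma A.4 proves the claim. ∎

### A.4 Rounding

Given an estimate of $\pi$, the rounding procedure does the following.

1. For each vertex $u$, let $T_u$ index the $\lceil K/\eta^3\rceil$ largest estimated entries of $\pi(u,\cdot)$.
2. Let $\hat Y$ be $Y[T_u]$ with all eigenvalues below $2\zeta$ replaced by zero, as in [Cha15]. Pad it with zeros to size $n$.
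3. For each $v\in T_u$, form a candidate from the $K$ largest entries of $Y\hat Ye_v$.
4. Return the candidate $S$ with the highest *score* $1_S^\top Y1_S/K$.

**Lemma A.6.** Let $\mathcal A\subseteq[k]$ satisfy $\sum_{a\in\mathcal A}\pi(V_a,V_a)\ge c_1\eta^2$, and suppose $\pi$ is estimated to accuracy $n^{-10}$. Then some candidate $S$ has $|S\setminus V_a|\le k^{-1/3}K$ for some $a\in\mathcal A$. Moreover, every set of size $K$ whose score is at least that of $S$ solves Problem 2.2.

*Proof.* *Step 1.* Let $p_u=\mathrm{tr}(\rho\,N_u\otimes I)$. Then $\sum_up_u\le1$ and $\sum_v\pi(u,v)\le p_u$. By averaging, there are $a\in\mathcal A$ and $u\in V_a$ with
$$\pi(u,V_a)\ge\tfrac12c_1\eta^2(p_u+1/n).$$
Write $T=T_u$ and $U=T\cap V_a$. Entries of $\pi(u,\cdot)$ outside $T$ are at most $\eta^3p_u/K+2n^{-10}$. Hence $\pi(u,U)\ge c_1\eta^2p_u/4$. On the other hand,
$$\pi(u,U)\le p_u\Big\|\sum_{v\in U}N_v\Big\|\le p_u\|\Gamma[U]\|.$$
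Since $p_u>0$, (E2) forces $|U|\ge c\eta K$.

*Step 2.* The matrix $P_T=\lambda_0P[T]$ is positive semidefinite with trace at most $2\eta^{-3}$. Let $P'$ retain its eigenvalues that are at least $\zeta$. By (E7) and Weyl's inequality, both $P'$ and $\hat Y$ have rank at most $2\eta^{-3}/\zeta$, and $\|\hat Y-P'\|\le4\zeta$. Also $\|P_T-P'\|_F^2\le2\zeta\eta^{-3}$. Thus $\|\hat Y-P_T\|_F^2\le C\zeta\eta^{-3}$. Averaging over the columns in $U$, we find $v\in U$ such that $y=\sqrt K\hat Ye_v$ satisfies
$$|y-\lambda_0K^{-1/2}1_U|\le C\sqrt\zeta\,\eta^{-2}.$$

*Step 3.* Let $S$ be the corresponding candidate. Apply (E7) to $T\cup S\cup V_a$. On $S\cup V_a$, the vector $Yy$ differs from $\lambda_0^2(|U|/K)x_a$ by an error of norm at most $C\sqrt\zeta\,\eta^{-2}$. Pair the vertices of $S\setminus V_a$ with those of $V_a\setminus S$. Each pair is ranked in the wrong order, so it contributes at least $c\eta^2/K$ to the squared error. Therefore $|S\setminus V_a|\le C\zeta\eta^{-6}K\le k^{-1/3}K$.

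*Step 4.* By (E7), the score of any $K$-set $S'$ is within $\zeta$ of $\lambda_0\sum_b(|S'\cap V_b|/K)^2$. If $S'$ scores at least as high as $S$, then
$$\max_b\frac{|S'\cap V_b|}K\ge\sum_b\frac{|S'\cap V_b|^2}{K^2}\ge(1-k^{-1/3})^2-\frac{2\zeta}{\lambda_0}\ge1-k^{-1/4}.\qquad∎$$

### A.5 Proofs of the classical theorems

*Proof of Theorem 3.3.* Combine Proposition A.2 with Lemmas A.3–A.6, taking $c_1=c_0/C_1$ and $\mathcal A=[k]$. The failure probability is at most $k^{-2}+1/\mathcal N\le2k^{-2}$. ∎

*Proof of Theorem 3.4.* In the occupation-number basis of $\mathcal H$, each row of $H$ has $\mathrm{poly}(n)$ nonzero entries, and they are computable in polynomial time. Both $\|H\|/\tau$ and $\log\mathcal N$ are polynomial in $n$. Shift $H$ to make it positive semidefinite and start from a random vector. After $\mathrm{poly}(n)$ power iterations, the energy is at least $\lambda_{\max}(H)-\tau$, except with probability $n^{-10}$. Now apply Theorem 3.3. ∎

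## B Estimates at the spectral edge

### B.1 Technical preliminaries

We use two published results.

**Moment inequality** [BBLM05]. Let $F$ be a real function of independent variables $(\omega_e)$. Let $\Delta_eF$ be the largest absolute change in $F$ obtainable, at the current point, by changing $\omega_e$. For $p\ge2$,
$$\|F-\mathbb EF\|_p\le C\sqrt p\,\Big\|\Big(\sum_e(\Delta_eF)^2\Big)^{1/2}\Big\|_p. \tag{5}$$
In particular, suppose $\sum_e(\Delta_eF)^2\le L^2$ everywhere. Then $\Pr[|F-\mathbb EF|>s]\le2e^{-cs^2/L^2}$ and $\mathbb Ee^{F-\mathbb EF}\le e^{CL^2}$.

**Isotropic law** (a special case of [BEKYY14, Theorem 2.12]). Let $W$ be symmetric, with independent centered entries of size $O(n^{-1/2})$ on and above the diagonal. Suppose the variances are $\Theta(1/n)$ and sum to one in each row. Let $\mathrm{Re}\,z=2$ and $n^{-1/10}\le\mathrm{Im}\,z\le1$. Let $g$ be the root of $g+1/g=z$ with $|g|<1$. For large $n$ and any deterministic unit vectors $y,y'$,
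$$|y^\top(z-W)^{-1}y'-g\,y^\top y'|\le n^{-1/4}$$
with probability at least $1-n^{-10}$.

We also use the standard net bound. A symmetric $j\times j$ matrix with independent, centered, bounded entries has norm at most $C\sqrt{j+s}$ with probability at least $1-e^{-s}$.

Write $\xi\prec s$ if $\|\xi\|_p\le(p/\eta)^Cs$ for all $p\ge2$. By the inequalities of Minkowski and Hölder, this relation respects sums with a uniform constant, and bounded products. By Markov's inequality with a large constant $p$, it implies $|\xi|\le k^{0.01}s$ with probability at least $1-k^{-10}$. The same holds with $n$ in place of $k$.

### B.2 Mean and fluctuations of the edge filter

Let $z=2+i\eta^2$, $R=(z-Y)^{-1}$ and $R_0=(z-Y+\lambda_0P)^{-1}$. Both resolvents have norm at most $\eta^{-2}$, and $\Gamma=-\eta^2\,\mathrm{Im}\,R$. For a pair $e$, let $\omega_e$ record its edge indicator in $\mathbf G_0$ and whether $e\in\Omega$.

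**Lemma B.1.** For deterministic real unit vectors $y,y'$,
$$\Pr\big[|y^\top(R-\mathbb ER)y'|>s\big]\le4\exp(-c\eta^{12}ns^2).$$
The same bound holds for $R_0$ and for $\Gamma$.

*Proof.* Changing $\omega_{ij}$ adds to $Y$ a matrix $\Delta$ with two entries of size $O(n^{-1/2})$. The resolvent changes by $RER$, where $E=\Delta(I-R\Delta)^{-1}$ is supported on $\{i,j\}^2$. The off-diagonal entries of $E$ are $O(n^{-1/2})$, and its diagonal entries are $O(\eta^{-2}/n)$. With $f=Ry$ and $f'=Ry'$, the change in $y^\top Ry'$ is at most
$$\frac C{\sqrt n}\big(|f_if'_j|+|f_jf'_i|\big)+\frac C{\eta^2n}\big(|f_if'_i|+|f_jf'_j|\big).$$
Summing the squares shows that, for any vectors $y,y'$ held fixed,
$$\sum_e\big(\Delta_e(y^\top Ry')\big)^2\le C\eta^{-12}|y|^2|y'|^2/n. \tag{6}$$
Apply (5) to the real and imaginary parts. The argument for $R_0$ is identical. ∎

The law of $(Y,\Omega)$ is invariant under permutations that map communities to communities. Consequently, each of $\mathbb ER$, $\mathbb E\Gamma$ and $\mathbb EM$ is a linear combination of $I$, $P$ and $J/n$. Comparing eigenvalues shows that the coefficients are at most twice the norm of the matrix. Since $K\ge\sqrt n$, Lemma B.1 gives
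$$R_{uv}\prec1_{u=v}+n^{-1/2}. \tag{7}$$

**Lemma B.2.** Write $\mathbb E\Gamma=\alpha I+\beta P+\beta'J/n$. Then $\alpha=\Theta(\eta^3)$, $\beta=\Theta(\eta)$ and $|\beta'|\le2$.

*Proof.* The off-diagonal variances of $Y$ are $1/n$ across communities and $(1+O(\epsilon))/n$ within them. Their row sums have a common value $1+O(n^{-1/2})$. Add independent $\pm n^{-1/2}$ diagonal entries to $Y-\mathbb EY$ and rescale. The result is a matrix $W$ covered by the isotropic law, and $\|Y-\lambda_0P-W\|\le Cn^{-1/2}$ except with probability $e^{-n}$. Hence
$$\|\mathbb ER_0-gI\|\le Cn^{-1/4}.$$
Solving for $g$ gives $1/g=1+e^{i\pi/4}\eta+O(\eta^2)$, so $-\mathrm{Im}\,g=\Theta(\eta)$.

The difference $R-R_0$ has rank at most $k$. Therefore $\mathbb E\,\mathrm{tr}R/n=g+O(n^{-1/4}+\eta^{-2}/K)$. It follows that $\alpha+\beta/K+\beta'/n=\Theta(\eta^3)$, which proves the claim about $\alpha$.

Let $S=X^\top R_0X$. Lemma B.1 and a net of the unit sphere of $\mathbb R^k$ give $\|S-gI\|\le C\eta^{-6}n^{-1/4}$, except with probability $n^{-10}$. We have $|1-\lambda_0g|\ge c\eta$. The resolvent identity therefore gives, in operator norm,
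$$X^\top RX=S(I-\lambda_0S)^{-1}=\frac{I}{1/g-\lambda_0}+O(\eta^{-8}n^{-1/4}).$$
The number $1/g-\lambda_0$ has modulus $\Theta(\eta)$ and positive imaginary part $\Theta(\eta)$. Thus $\alpha+\beta+\beta'/k=\mathbb Eb_a=\Theta(\eta)$, which proves the claim about $\beta$. ∎

Lemmas B.1 and B.2 imply
$$\Gamma x_a=(\alpha+\beta)x_a+\xi_a,\qquad(\xi_a)_v\prec n^{-1/2}\ \text{ for every }v. \tag{8}$$

### B.3 The mean interaction

**Lemma B.3.** For $u\ne v$, we have $M_{uv}\le C_1\eta^3\,1_{u\sim v}/K+\xi_{uv}$, where $0\le\xi_{uv}\prec(nK)^{-1/2}$.

*Proof.* *The expectation.* The row sums of $B$ are at most one, so $\|M\|\le\|B\|\le1$. By symmetry, $|\mathbb EM_{uv}|\le2/n$ when $u\not\sim v$. The net bound, applied to each diagonal block, gives $\|B-\eta\lambda_1P\|\prec K^{-1/2}$. By Lemmas B.1 and B.2, $\mathbb E|X^\top\Gamma x_a|^2\le C\eta^2$. Hence $|\mathbb E\,x_a^\top Mx_a|\le C\eta^3$. Also $|\mathbb EM_{vv}|\le\mathbb E\Gamma_{vv}\le C\eta^3$. For distinct $u\sim v$,
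$$\mathbb E\,x_a^\top Mx_a=\mathbb EM_{vv}+(K-1)\,\mathbb EM_{uv},$$
so $|\mathbb EM_{uv}|\le C\eta^3/K$.

*Removing one entry.* Let $B^\circ$ be $B$ with its entries at $(u,v)$ and $(v,u)$ set to zero. Put $y=\Gamma e_u$, $y'=\Gamma e_v$ and $F=y^\top B^\circ y'$. Then
$$M_{uv}=F+B_{uv}(\Gamma_{uu}\Gamma_{vv}+\Gamma_{uv}^2).$$
Here $0\le B_{uv}\le1_{u\sim v}/K$, and the expression in parentheses differs from $\alpha^2$ by a quantity $\prec n^{-1/2}$. It therefore suffices to prove $F-\mathbb EF\prec(nK)^{-1/2}$. By (5), this follows from $\sum_e(\Delta_eF)^2\prec1/(nK)$.

*The increments.* Change $\omega_{ij}$, and mark the new values with tildes. Then
$$\tilde F-F=(\tilde y-y)^\top B^\circ y'+y^\top B^\circ(\tilde y'-y')+(\tilde y-y)^\top B^\circ(\tilde y'-y')+\tilde y^\top(\tilde B^\circ-B^\circ)\tilde y'.$$
We bound the sum over $\{i,j\}$ of the square of each term.

By (8), $|X^\top y'|\prec K^{-1/2}$, and hence $|B^\circ y'|\prec K^{-1/2}$. Inequality (6) holds at every point and for all vectors, so we may apply it with the current value of $B^\circ y'$. Thus the first term contributes $\prec1/(nK)$. The second term is symmetric.

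For the other two terms, put $f_i=|R_{iu}|+\eta^{-2}n^{-1/2}$ and $f_i'=|R_{iv}|+\eta^{-2}n^{-1/2}$. By (7), $f_i^2\prec1_{i=u}+1/n$ and $f_i'^2\prec1_{i=v}+1/n$. The formula $\tilde R-R=RER$ gives
$$|\tilde y-y|\le Cn^{-1/2}(f_i+f_j),\qquad|\tilde y_i|\le Cf_i,\qquad|\tilde y_j|\le Cf_j,$$
and likewise for $y'$. Since $u\ne v$, the third term contributes at most
$$\frac C{n^2}\Big(|f|^2|f'|^2+n\sum_if_i^2f_i'^2\Big)\prec n^{-2}.$$
The entry $B^\circ_{ij}$ changes by at most $1/K$, and only if $i\sim j$ and $\{i,j\}\ne\{u,v\}$. So the fourth term contributes at most
$$\frac C{K^2}\sum_{i\sim j,\ (i,j)\ne(u,v)}f_i^2f_j'^2\prec\frac1{K^2}\cdot\frac Kn=\frac1{nK}.\qquad∎$$

### B.4 Proof of Proposition A.2

**(E1)** follows from Lemmas B.1 and B.2 and a union bound over the entries.

**(E2).** For $U\subseteq V_a$, we have $\|(\mathbb E\Gamma)[U]\|\le\alpha+\beta|U|/K+2/k$. Lemma B.1 and a net of the unit sphere of $\mathbb R^{V_a}$ give $\|(\Gamma-\mathbb E\Gamma)[V_a]\|\le C\eta^{-6}k^{-1/2}$, except with probability $e^{-K}$. Take a union bound over $a$.

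**(E3).** By Lemma B.1, $b_a=\alpha+\beta+O(k^{-0.4})$ for all $a$. Squaring (8) gives
$$b_aw_a=(\alpha+\beta)^2K^{-1/2}x_a+2(\alpha+\beta)\,x_a\circ\xi_a+\xi_a\circ\xi_a.$$
The last two vectors have norm $\prec n^{-1/2}=K^{-1/2}k^{-1/2}$. Take $\kappa_a=(\alpha+\beta)^2/b_a$ and a union bound over $a$.

**(E4).** By (E1), the diagonal of $\Gamma\circ\Gamma$ contributes at most $C\eta^6$. Let $O$ be its off-diagonal part. By (7), $\|O\|_F^2=\sum_{u\ne v}\Gamma_{uv}^4\prec1$. Except with probability $k^{-10}$,
$$\sum_a|x_a^\top\Gamma O\Gamma x_a|\le\sqrt k\,\|O\|_F\le k^{0.51}.$$
So all but $k^{3/4}$ of the summands are at most $k^{-0.24}$. Dividing by $b_a$ proves the claim.

**(E5).** The first two bounds follow from the net bound. The third is Hoeffding's inequality conditional on $(Y,\Omega)$, which determines $m_a$.

**(E6).** By (E1) and (E5), $M_{vv}\le\|B\|\,\Gamma_{vv}\le C_2\eta^4$. Let $\Xi_{uv}=\xi_{uv}$ when $u\neq v$ and $\xi_{uv}>k^{-1/4}/K$, and let $\Xi_{uv}=0$ otherwise. Since $(nK)^{-1/2}=k^{-1/2}/K$, Lemma B.3 with $p=40$ gives
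$$\mathbb E\|\Xi\|_F^2\le\sum_{u\ne v}\frac{\mathbb E\,\xi_{uv}^{40}}{(k^{-1/4}/K)^{38}}\le\eta^{-C}k^{-8.5}.$$
Hence $\|\Xi\|_F\le k^{-2}$ except with probability $k^{-4}$.

**(E7).** It suffices to consider sets of size $j=\lfloor2K/\eta^3\rfloor$, and there are at most $(ek)^j$ of them. The net bound gives $\|(Y-\mathbb EY)[T]\|\le C\sqrt{j\log k/n}$ for all such sets, except with probability $e^{-K}$. This is at most $\zeta/2$, and $\|\mathbb EY-\lambda_0P\|\le1/K$.

The failure probabilities sum to less than $k^{-2}$. ∎

## C Correctness and efficiency of the quantum algorithm

Fix $(Y,\Omega,A)$ in the events of Proposition A.2 and Lemma A.4. The graph $\mathbf G_1$ is independent of these variables. Expectations below are over both $\mathbf G_1$ and its resampling, unless stated otherwise.

### C.1 Mean and preparation of the guiding state

**Lemma C.1.** If $r\in V_a$, then $\mathbb E\,\Phi_{r,Z}=h_{\max}^{-1}(b_a/k)^\ell\,\Psi_a$.

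*Proof.* If $S\subseteq V_a$, each of the $(s+1)^{s-1}$ spanning trees has expected weight $\mu^s$. Otherwise every spanning tree contains an edge of mean zero. Thus $\mathbb Eh(\mathbf v)$ is the indicator of $\mathbf v\in V_a^{2\ell}$. Now use $\Gamma^{1/2}1_{V_a}=\sqrt{Kb_a}\,\psi_a$. ∎

Call $Z$ *bounded* if $|h(\mathbf v)|\le h_{\max}$ for all $r$ and $\mathbf v$.

**Lemma C.2.** The matrix $Z$ is bounded with probability at least $1-k^{-20\ell}$. For bounded $Z$, a circuit with $\mathrm{poly}(n)$ gates and $\mathrm{poly}(\ell,\log n)$ qubits prepares a state whose component on a success flag is $\Phi_{r,Z}$.

*Proof.* There are at most $k^{C\ell}$ sets of $2\ell+1$ vertices. By the net bound, all of them satisfy $\|(Z-\mathbb EZ)[S]\|\le C\sqrt{\ell\log k}$, except with probability $k^{-20\ell}$. Since $\mu^2\ell\le C\log k$, the same bound holds for $\|Z[S]\|$, and hence for all smaller sets.

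If $s=0$, then $h=1$, so assume $s\ge1$. The sum over trees equals $\det L$, where $L$ is the weighted Laplacian of $Z[S]$ with row and column $r$ deleted. We have
$$\|L\|_F^2\le s^2+\big|Z[S]\,1_S\big|^2\le Cs\ell\log k.$$
The AM–GM inequality for the squared singular values gives $|\det L|\le(C\ell\log k)^{s/2}$. By (2), $\sqrt{\ell\log k}/\mu\le C\ell\eta^{-5/2}$. Therefore
$$|h(\mathbf v)|\le(s+1)\left(\frac{C\ell}{s\,\eta^{5/2}}\right)^s\le(C_3/\eta^5)^\ell,$$
where we used $s\le2\ell$ and $(\ell/s)^s\le e^{\ell}$. This fixes $C_3$.

To prepare the state, start from the uniform superposition over $[n]^{2\ell}$. Compute $h(\mathbf v)$ reversibly, with the entries of $Z$ hard-wired. Rotate a flag qubit to amplitude $h(\mathbf v)/h_{\max}$, clipped to $[-1,1]$, and uncompute. Finally, apply a unitary dilation of the known contraction $\Gamma^{1/2}$ to each boson. ∎

### C.2 Guiding state overlap

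The fluctuations of $\langle\varphi,\Phi_{r,Z}\rangle$ may exceed its mean, so Chebyshev's inequality does not suffice. We show instead that, for almost every $\mathbf G_1$, resampling nearly attains the mean with probability $e^{-O(\ell)}$.

**Lemma C.3 (Resampling).** Let $f$ be a fixed real multilinear polynomial in $Z$ of degree at most $2\ell$. With probability at least $1-n^{-10}e^{-10\ell}$ over $\mathbf G_1$,
$$\Pr\left[|f(Z)|\ge\frac{|\mathbb Ef|}{nC^\ell}\ \middle|\ \mathbf G_1\right]\ge C^{-\ell}.$$

*Proof.* Assume $f\ne0$, and let $\sigma=\mathbb E[f^2\mid\mathbf G_1]>0$. Given $\mathbf G_1$, the resampled bits are independent, and each equals one with probability $\theta/2$ or $(1+\theta)/2$. Let $f_{e,0}$ and $f_{e,1}$ denote $f$ with the bit $e$ fixed to $0$ and to $1$.

Flipping the edge $e$ of $\mathbf G_1$ changes $\sigma$ by at most a constant factor. By Cauchy–Schwarz, the additive change is
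$$\tfrac12\big|\mathbb E[f_{e,1}^2-f_{e,0}^2\mid\mathbf G_1]\big|\le C\sqrt{\sigma\,\mathbb E[(f_{e,1}-f_{e,0})^2\mid\mathbf G_1]}.$$
Expanding $f$ in the Fourier basis of the conditional product measure, and using the degree bound, gives
$$\sum_e\mathbb E[(f_{e,1}-f_{e,0})^2\mid\mathbf G_1]\le C\ell\sigma.$$
Hence $\sum_e(\Delta_e\log\sigma)^2\le C\ell$ for every $\mathbf G_1$.

The two consequences of (5) now give
$$\mathbb E\log\sigma\ge\log\mathbb E\sigma-C\ell,\qquad\Pr[\log\sigma<\mathbb E\log\sigma-s]\le2e^{-cs^2/\ell}.$$
Take $s=C'\ell+\log n$ with $C'$ large, and use $\mathbb E\sigma\ge(\mathbb Ef)^2$. With the stated probability, $\sigma\ge(\mathbb Ef)^2/(nC^\ell)$.

Finally, hypercontractivity for biased bits [OD14, Chapter 10] gives $\mathbb E[f^4\mid\mathbf G_1]\le C^\ell\sigma^2$. By the Paley–Zygmund inequality, $f^2\ge\sigma/2$ with conditional probability at least $C^{-\ell}/4$. ∎

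**Lemma C.4 (Guiding state overlap).** Let $H'$ be a real symmetric operator on $\mathcal H$ that does not depend on $\mathbf G_1$. Suppose $\|H'\|\le\tau\,\mathrm{poly}(n)$ and $\langle\Psi_a|H'|\Psi_a\rangle\ge5\tau$. Let $\Pi$ project onto the eigenvalues of $H'$ that are at least $4\tau$, and fix $r\in V_a$. With probability at least $1-n^{-10}e^{-10\ell}$ over $\mathbf G_1$, a resampling satisfies
$$|\Pi\,\Phi_{r,Z}|\ge a_0:=\frac{(c\eta^6/k)^\ell}{\mathrm{poly}(n)}$$
with probability at least $C^{-\ell}$.

*Proof.* From $5\tau\le4\tau+\|H'\|\,|\Pi\Psi_a|^2$ we get $|\Pi\Psi_a|\ge1/\mathrm{poly}(n)$. Let $\varphi=\Pi\Psi_a/|\Pi\Psi_a|$ and $f(Z)=\langle\varphi,\Phi_{r,Z}\rangle$. This is a multilinear polynomial of degree at most $2\ell$, and $|f|\le|\Pi\Phi_{r,Z}|$. By Lemma C.1 and (E3),
$$\mathbb Ef=h_{\max}^{-1}(b_a/k)^\ell\,|\Pi\Psi_a|\ge(c\eta^6/k)^\ell/\mathrm{poly}(n).$$
Apply Lemma C.3. ∎

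### C.3 Putting everything together

*Proof of Theorem 4.3.* Fix a good index $a$ and a root $r\in V_a$. Apply Lemma C.4 with $H'=H$. By Lemma C.2 and Markov's inequality, $\Pr[Z\text{ is not bounded}\mid\mathbf G_1]\le k^{-10\ell}$ except with probability $k^{-10}$. Outside these exceptional events, each resampling is bounded and has overlap at least $a_0$ with probability at least $C^{-\ell}/2$. Among $nC^\ell$ resamplings, one has both properties except with probability $e^{-n/2}$.

Consider that run. The operator $H$ is a sum of $\mathrm{poly}(n)$ known terms, each acting on at most four bosons. It therefore has a block encoding with $\mathrm{poly}(n)$ gates and $\mathrm{poly}(n)$ normalization. By [GSLW19], a further $\mathrm{poly}(n)$ factor in cost implements a filter $\chi(H)$ with the following properties:

- $|\chi|\le1$ on the spectrum of $H$;
- $\chi\ge1/2$ on eigenvalues at least $4\tau$;
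- $|\chi|\le a_0n^{-C}$ on eigenvalues at most $3.5\tau$.

The vector $\chi(H)\Phi_{r,Z}$ lies in $\mathcal H$ and has norm at least $a_0/2$. After normalization, its energy is at least $3\tau$. Fixed-point amplitude amplification [GSLW19] prepares this state to inverse polynomial accuracy with $\mathrm{poly}(n)/a_0$ gates. All arithmetic needs only $O(\ell\log n)$ bits of precision.

Apply the dilation of $\Gamma^{1/2}$ to one boson in each register and measure. The probability of seeing both success flags and the vertices $(u,v)$ is $\pi(u,v)$. So $\mathrm{poly}(n)$ copies determine $\pi$ to accuracy $n^{-10}$, except with probability $n^{-10}$. By Lemmas A.5 and A.6, the highest-scoring set over all runs solves Problem 2.2, whatever the other runs produce.

The total cost is $C^\ell\,\mathrm{poly}(n)/a_0\le(k/\eta^7)^\ell\,\mathrm{poly}(n)$, since $\eta\le\gamma$. The runs reuse the same space, and the failure probabilities sum to less than $1/k$. ∎

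*Proof of Corollary 4.4.* First apply Lemma A.1 one extra time, to set aside a voting graph with bias $\eta\epsilon/2$. The remaining graph has SNR at least $1-2\eta$.

*Exact recovery of one community.* Let $\hat V$ be independent of the voting graph and solve Problem 2.2 for the community $V_a$. Select the vertices with more than $(\theta+\eta\epsilon/4)K$ voting neighbors in $\hat V$. By Hoeffding's inequality, each vertex is misclassified with probability at most
$$\exp(-c\eta^2\epsilon^2K)\le\exp(-c'\eta^2k)\le n^{-10},$$
because $k\ge\log^2n$. So the vote returns $V_a$ exactly, except with probability $n^{-9}$.

*Iteration.* Let $F\subseteq[k]$ index the communities found so far, and write $N(V_b)=\sum_{v\in V_b}N_v$. The algorithm knows the sets $V_b$ for $b\in F$, so it can use
$$H_F=H-\frac{C_1\eta^3}K\sum_{b\in F}N(V_b)\otimes N(V_b).$$
For a good index $a\notin F$, (E3) and Cauchy–Schwarz give $\sum_{b\in F}(1_{V_b}^\top w_a)^2\le\kappa_a^2|q_a|^2\le k^{-0.8}$. Hence $\langle\Psi_a|H_F|\Psi_a\rangle\ge5\tau$.

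By Lemma A.5, every state with $\mathrm{tr}(\rho H_F)\ge3\tau$ satisfies $\sum_{b\notin F}\pi(V_b,V_b)\ge c_1\eta^2$. Run the rounding procedure, but discard candidates with more than $K/2$ vertices in known communities. By Lemma A.6 with $\mathcal A=[k]\setminus F$, the winner approximates a new community, and the vote recovers it. We can continue while some good index lies outside $F$, and hence until at most $k^{3/4}$ communities remain.

To justify the independence used in the vote, compare with an ideal run in which each vote returns the correct community. The ideal run never reads the voting graph, and the two runs agree until a vote fails.

*The quantum case.* The set $F$ may depend on $\mathbf G_1$. We therefore apply Lemma C.4 to all of the at most $2^k$ operators $H_F$ for which a good index remains. When $\ell\ge k$, the union bound costs $2^kn^{-10}e^{-10\ell}\le n^{-10}$. Each round then succeeds as in the proof of Theorem 4.3, with fresh resamplings. In both cases the at most $k$ rounds add only a polynomial factor to the running time. ∎
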